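# Achievable Functional Patterns of Oscillator Networks Beyond Phase Locking

Claude

*Autonomous unpublished manuscript*

## Abstract

The functional pattern of an oscillator network is the matrix of time-averaged cosines of its phase differences. Phase-locked networks only display patterns of rank at most two, whereas general phase signals can display any convex combination of such patterns. We ask how much of this convex set is achieved by deterministic, undirected Kuramoto networks with signed weights, when all $n$ oscillators are observed. For large $n$, we prove that every matrix in the set lies within $O(\log n/\sqrt n)$, in every entry, of the pattern of a locally exponentially stable limit cycle. We also prove that the error cannot be removed: for every $n\ge 11$, the set has a nonempty open subset that no trajectory of any such network achieves. The first result follows from a storage theorem. A fixed symmetric network can cycle through any list of order $n/\log(1/\varepsilon)$ phase configurations to accuracy $\varepsilon$, with the share of time spent at each one set by the natural frequencies alone.

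## Introduction

The collective behavior of rhythmic systems is usually reported as a matrix of pairwise correlations. In neuroscience, for example, oscillator models are often judged by how well they reproduce such a matrix [1]. It therefore matters which matrices a model can produce at all, since this set limits both what control can enforce and what a successful fit can reveal.

We study this question for undirected Kuramoto networks,

$$\dot\theta_i=\omega_i+\sum_{j=1}^nA_{ij}\sin(\theta_j-\theta_i),\qquad i=1,\dots,n. \tag{1}$$

The weights $A_{ij}=A_{ji}$ are constant and may have either sign, and any pair of oscillators may be connected. There are no delays, inputs, noise or unobserved oscillators. Following Menara, Baggio, Bassett and Pasqualetti [2], the *functional pattern* of a trajectory is the matrix $R$ with entries

$$R_{ij}=\langle\cos(\theta_j(t)-\theta_i(t))\rangle_t. \tag{2}$$

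Ref. [2] asks whether every functional pattern can be achieved. It treats phase-locked trajectories, and lists this restriction as a limitation. The restriction is severe. Locked patterns have $n-1$ degrees of freedom out of $n(n-1)/2$. Each of them also has an off-diagonal entry of modulus at least $\cos(\pi/n)$, because two of the phases are within $\pi/n$ of each other modulo $\pi$. A large network with only moderate correlations is thus far from every locked pattern.

Here we answer the question without assuming phase locking. Any pattern that $n$ phase signals can display is nearly achieved by a stable cycle of (1), with an error that vanishes as $n$ grows (Theorem 2). Yet for each $n\ge11$ an open set of such patterns is not achieved by any trajectory (Theorem 3). The difficulty in the first result is that every oscillator has its own prescribed correlations, so none can be set aside as a clock or a controller. The difficulty in the second is that it must cover all dynamics, including chaos and arbitrarily separated time scales.

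Apart from Ref. [2], the closest studies control block patterns through cluster synchronization [3] and expand correlations perturbatively at weak coupling [4]. Guo and Pasqualetti [5] recall sequences of configurations by letting additional variables change the weights. Work on universal computation with oscillators [6, 7] uses hidden units and readouts.

We also borrow several tools. Sclosa [8] obtained manifolds of stable Kuramoto equilibria from polygon linkages, and the flexibility of linkage design is classical [9]. Our weights follow the projection rule [10]. Our frequencies come from the convex functional used for rational covariance extension [11]. Our obstruction starts from the sign matrix of Gisin's elegant Bell inequality [12].

## Analytical results

### Admissible and achievable functional patterns

We take $\sum_i\omega_i=0$, which amounts to using a rotating frame. We regard (1) as a flow on the torus $\mathcal T$ of phases modulo a common rotation, with tangent space $\mathbf 1^\perp\subset\mathbb R^n$. Two configurations are *within $\varepsilon$* if, after a common rotation, corresponding phases differ by at most $\varepsilon$. A *stable cycle* is a nonconstant periodic orbit in $\mathcal T$ that attracts a neighborhood of itself exponentially. We write $z_i=e^{\mathrm i\theta_i}$, and

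$$R(\theta)=[\cos(\theta_i-\theta_j)]_{i,j},\qquad \mathcal K_n=\operatorname{conv}\{R(\theta):\theta\in\mathcal T\}.$$

The elements of $\mathcal K_n$ are the *admissible* patterns. They are exactly the matrices $\int R\,d\mu$, where $\mu$ is a probability measure on $\mathcal T$. The functions $1$ and $\cos(\theta_i-\theta_j)$, $i<j$, are linearly independent. Hence the compact convex set $\mathcal K_n$ has nonempty interior among the symmetric matrices with unit diagonal.

A pattern is *achievable* if it is a limit point of $T^{-1}\int_0^TR(\theta(t))\,dt$, as $T\to\infty$, for some trajectory of some network (1). Every achievable pattern is admissible.

### Stable cycles through prescribed configurations

Our first result makes no randomness or separation assumption on the configurations.

**Theorem 1 (Storage of arbitrary sequences).** *Let $0<\varepsilon\le1/2$, $\ell\ge1$ and $n\ge7000\,\ell\,\lceil\log_2(4\pi/\varepsilon)\rceil$. For any configurations $\theta^1,\dots,\theta^\ell$ there are symmetric signed weights $A$ with the following property. For every probability vector $p\in\mathbb R^\ell$ there are natural frequencies for which (1) has a stable cycle. One period of this cycle, of length $T$, contains disjoint time intervals $I_1,\dots,I_\ell$, in this order, such that*

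- *(i) $\theta(t)$ is within $\varepsilon$ of $\theta^k$ for all $t\in I_k$;*
- *(ii) $\sum_k\big||I_k|/T-p_k\big|\le\varepsilon$.*

The weights will create a circle of stable equilibria that passes near all the configurations. The frequencies will then drive the network around this circle. The next lemma supplies the circle and is proved in Methods. The symbol $\circ$ denotes the entrywise product.

**Lemma 1 (A rigid curve through the targets).** *Under the hypotheses of Theorem 1 there are a subspace $V\subset\mathbb R^n$, a smooth closed curve $\gamma:\mathbb S^1\to\mathbb T^n$, and disjoint arcs $J_1,\dots,J_\ell\subset\mathbb S^1$ in cyclic order, with the following properties.*

- *(a) The curve projects to an embedded circle in $\mathcal T$, and it is within $3\varepsilon/4$ of $\theta^k$ on $J_k$.*
- *(b) For every $\varphi$, we have $e^{\mathrm i\gamma(\varphi)}\in V+\mathrm iV$. If $u\in\mathbb R^n$ and $u\circ e^{\mathrm i\gamma(\varphi)}\in V+\mathrm iV$, then $u\in\operatorname{span}\{\mathbf 1,\gamma'(\varphi)\}$.*
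- *(c) For every probability vector $p$ and every continuous function $\varrho>0$ on $\mathbb S^1$, there is $\bar\omega\perp\mathbf 1$ such that $W=\bar\omega^{\mathsf T}\gamma'$ is positive and $\nu=\varrho\,d\varphi/W$ is a probability measure with $\sum_k|\nu(J_k)-p_k|<\varepsilon$.*

We also use Fenichel's theorem [13] in the following form. Let $\Gamma$ be a compact boundaryless manifold of equilibria of a smooth vector field $X$. Suppose that along $\Gamma$ the Jacobian has $\operatorname{codim}\Gamma$ eigenvalues with negative real part. Then, for smooth $Y$ and small $\eta>0$, the field $X+\eta Y$ has a locally exponentially attracting invariant manifold that is $O(\eta)$-close to $\Gamma$ in $C^1$. The field on it is $\eta Y_\Gamma+O(\eta^2)$, where $Y_\Gamma$ is the projection of $Y$ onto $T\Gamma$ along the range of the Jacobian.

*Proof of Theorem 1.* Let $P$ be the orthogonal projector onto $V$, and set $A_{ij}=P_{ij}$ for $i\ne j$. Then (1) reads $\dot\theta=\omega-\nabla U$, where

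$$U(\theta)=\tfrac12\|(I-P)z\|^2=\tfrac n2-\tfrac12\sum_{i,j}P_{ij}\cos(\theta_i-\theta_j).$$

By (b), $U$ vanishes on $\gamma$. Its Hessian there is the quadratic form $u\mapsto\|(I-P)(u\circ z)\|^2$, whose kernel is $\operatorname{span}\{\mathbf 1,\gamma'\}$. Fenichel's theorem therefore applies to the circle in (a). The projection in that theorem is orthogonal, because the Jacobian is symmetric.

Let $\varrho$ be the squared norm of the component of $\gamma'$ in $\mathbf 1^\perp$. Take $\bar\omega$ from (c) and put $\omega=\eta\bar\omega$. On the perturbed circle,

$$\dot\varphi=\eta\,W(\varphi)/\varrho(\varphi)+O(\eta^2).$$

For small $\eta$ this is positive, so the circle is a stable cycle. As $\eta\to0$, the cycle converges to $\gamma$, and the fraction of the period spent over $J_k$ converges to $\nu(J_k)$. This gives (i) and (ii). ∎

### Approximation of every admissible pattern

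**Theorem 2 (Asymptotic achievability).** *There are absolute constants $C$ and $n_0$ such that the following holds for $n\ge n_0$. For every $R^\star\in\mathcal K_n$, some network (1) with $n$ oscillators and symmetric signed weights has a stable cycle whose functional pattern $R$ satisfies*

$$\max_{i,j}|R_{ij}-R^\star_{ij}|\le C\,\frac{\log n}{\sqrt n}.$$

*Proof.* Let $\varepsilon=1/n$, and let $\ell$ be the largest integer allowed by Theorem 1. Then $\ell$ has order $n/\log n$.

We apply Maurey's sampling argument [14]. Write $R^\star=\int R\,d\mu$ and draw $\theta^1,\dots,\theta^\ell$ independently from $\mu$. By Hoeffding's inequality, a given entry of $\ell^{-1}\sum_kR(\theta^k)-R^\star$ exceeds $2\sqrt{\log n/\ell}$ in modulus with probability at most $2n^{-2}$. There are fewer than $n^2/2$ pairs, so some sample meets this bound in every entry.

Apply Theorem 1 to this sample, with $p$ uniform. Each entry of the resulting pattern differs from the sample average by at most $4\varepsilon$. Indeed, the phase errors contribute at most $2\varepsilon$, the time fractions at most $\varepsilon$, and the time outside the intervals at most $\varepsilon$. ∎

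Every trajectory in the basin of the cycle displays the same pattern.

### Admissible patterns that no network achieves

A network has more parameters than a pattern has free entries, so one might expect the error in Theorem 2 to be removable. This is not the case.

**Theorem 3 (An open set of unachievable patterns).** *For $n=7$, $n=9$ and every $n\ge11$, the set $\mathcal K_n$ contains a nonempty open set of patterns that no trajectory of any network (1) with $n$ oscillators achieves.*

Name the first seven unit phasors $u_1,u_2,u_3,v_0,v_1,v_2,v_3$, and define

$$\Phi=\sum_{j=0}^3\sum_{k=1}^3H_{jk}\operatorname{Re}(\bar v_ju_k),\qquad H=\begin{bmatrix}1&1&1\\1&-1&-1\\-1&1&-1\\-1&-1&1\end{bmatrix}. \tag{3}$$

The field $\nabla\Phi$ has the form (1). We write $\bar s$ for the mirror image $-\theta$ of a configuration $s=\theta$. The next lemma is proved in Methods.

**Lemma 2 (A pattern that identifies its network).** *As a function of seven phases modulo rotation, $\Phi$ has exactly twelve maximizers, which form six mirror pairs. For each $n$ in Theorem 3 there are a finite set $S\subset\mathcal T$ of maximizers of $\Phi$, no two of which are mirror images, and positive probabilities $(\pi_s)_{s\in S}$ giving total mass $1/6$ to each of the six pairs, such that:*

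- *(D) Every probability measure $\mu$ with $\int R\,d\mu=\sum_s\pi_sR(s)$ satisfies $\mu(\{s,\bar s\})=\pi_s$ for all $s\in S$.*
- *(I) If a network (1) has $s$ or $\bar s$ as an equilibrium for every $s\in S$, then its vector field is $\tau\nabla\Phi$ for some $\tau\in\mathbb R$.*

*Proof of Theorem 3.* Put $R^\star=\sum_s\pi_sR(s)$. Since $\mathcal K_n$ is the closure of its interior, it suffices to show that $R^\star$ is not a limit of achievable patterns.

Suppose that achievable patterns $R^N$ converge to $R^\star$. Then $R^N=\int R\,d\mu_N$, where $\mu_N$ is a limit of occupation measures of one trajectory of a network field $X_N$. The measure $\mu_N$ is invariant for $X_N$.

By (D), $R^\star$ is not in the compact set $\{R(\theta)\}$, so $X_N\ne0$ for large $N$. Rescale time so that the parameters $(A,\omega)$ of $X_N$ have unit norm. Along a subsequence, $X_N\to X\ne0$ and $\mu_N\to\mu$, where $\mu$ is invariant for $X$.

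By (D), $\mu$ has finite support, and this support contains $s$ or $\bar s$ for every $s\in S$. The atoms of a finite flow-invariant measure are equilibria. Hence (I) gives $X=\tau\nabla\Phi$ with $\tau\neq0$.

By Sard's theorem, we can choose a regular value $c$ of $\Phi$ just below its maximum. Then $\{\Phi\ge c\}$ is a union of twelve disjoint compact pieces, one for each maximizer. On $\{\Phi=c\}$, the derivative of $\Phi$ along $X$ is $\tau\|\nabla\Phi\|^2$. For large $N$, the derivative along $X_N$ has the same strict sign there. So each trajectory of $X_N$ meets this level set at most once, and it eventually stays inside or outside each piece.

Since $\mu(\{\Phi=c\})=0$, it follows that $\mu$ gives every piece mass $0$ or $1$. But each mirror pair of pieces has mass $1/6$, which is a contradiction. ∎

## Applications to complex networks

### The role of noise in models of functional connectivity

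Add independent noise terms $\sqrt2\,dB_i$ to (1) and set $\omega=0$. The resulting diffusion is ergodic, with stationary density proportional to $\exp\sum_{i<j}A_{ij}\cos(\theta_i-\theta_j)$. These densities form a minimal exponential family, whose mean map is onto the interior of the set of possible means [15, Theorem 3.3]. Noisy networks therefore achieve every interior point of $\mathcal K_n$ exactly.

Theorem 3 shows that, for $n\ge11$, noise makes an open set of new patterns available. Theorem 2 bounds the gain by $C\log n/\sqrt n$ per entry. The same bound applies to delays, directed edges, higher harmonics and inputs, since all of these produce admissible patterns. For large networks with freely chosen signed weights, a functional pattern measured to a fixed entrywise accuracy cannot show that any of these mechanisms is needed.

### Changing function on a fixed structure

Ref. [2] proposes that a fixed anatomical network can express different patterns through changes in its natural frequencies. Theorem 1 shows that this mechanism has a large capacity in principle. Its weights do not depend on $p$. One designed network can therefore approximate every mixture of $\ell$ stored patterns by frequency tuning alone, with $\ell$ proportional to $n$ at fixed accuracy.

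## Contribution and future directions

Let $\Delta_n$ be the largest entrywise distance from an admissible pattern to the set of achievable ones. Theorems 2 and 3 give

$$0<\Delta_n\le C\,\frac{\log n}{\sqrt n}\qquad\text{for all large }n.$$

Thus not every admissible pattern is achievable, but in large networks every one is close to the pattern of a stable cycle.

These results have limitations. The weights are signed and generally dense. Stability is local, and we do not bound the basin, the period or the precision required of the parameters. The constants are too large for direct use in networks of moderate size. The true order of $\Delta_n$ remains open, as does the corresponding question for positive weights or a prescribed topology.

## Methods

### Encoding configurations in Blaschke products

For $\operatorname{Im}a>0$, let $b_a(x)=(x-a)/(x-\bar a)$. This factor has modulus one on the circle $\mathbb R\cup\{\infty\}$, and its argument has derivative $2\operatorname{Im}a/|x-a|^2$.

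Fix distinct zeros $a_1,\dots,a_D$. Write $b_s=b_{a_s}$, and $b_E=\prod_{s\in E}b_s$ for a set $E$ of indices. All $2^D$ products $b_E$ lie in the space

$$\mathcal H=\{f/q: f\text{ a polynomial},\ \deg f\le D\},\qquad q=\prod_s(x-\bar a_s),$$

which has complex dimension $D+1$. Comparing residues and values at infinity gives

$$b_E=1+\sum_{s\in E}b_{E\setminus\{s\}}(\bar a_s)\,(b_s-1). \tag{4}$$

**The zeros.** Put $m=\lceil\log_2(4\pi/\varepsilon)\rceil\ge5$, $\delta=\varepsilon/32$ and $\lambda=\varepsilon/(80m)$. We use $D=5\ell m+3$ zeros, depending on a small parameter $h>0$.

- Three *spare* zeros are $-1+\mathrm i\delta$, $-2+\mathrm i\delta$ and $-3+\mathrm i\delta$.
- For $1\le k\le\ell$, $1\le r\le5$ and $1\le j\le m$, the *coding* zero $a_{krj}$ lies within $h^2$ of $k+h(\cot(\pi/2^j)+\mathrm i)$.

The $o(1)$ terms below refer to $h\to0$, and are uniform over these choices. We parametrize the circle by $\varphi=\arg b_{-1+\mathrm i\delta}(x)$, and primes denote $d/d\varphi$. Let $J_k$ be the arc $|x-k|\le\lambda h$. Let $\mathcal G$ and $\mathcal H_c$ be the analogues of $\mathcal H$ for the spare zeros and the coding zeros, respectively.

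We choose distinct coding zeros with the following property.

*(G) If the indicator vectors of a family of coding sets $E$ affinely span $\mathbb R^{D-3}$, then the products $b_E$ span $\mathcal H_c$.*

To see that this is possible, fix $D-2$ coding sets with affinely independent indicators. The determinant of the coefficient vectors of their numerators is a polynomial in the real and imaginary parts of the zeros. Let the imaginary parts tend to zero while the real parts stay distinct. By (4), the coordinates of $b_E$ in the basis $1,(b_s-1)_s$ tend to $(1,\mathbf 1_E)$. So the polynomial is not identically zero. There are finitely many such polynomials, and thus (G) holds on a dense set of choices.

**The oscillators.** Independently for each $i$, we draw a function

$$F_i=c_i\,b_{T_i}\,b_{E_i}\in\mathcal H$$

through three independent choices.

- The constant $c_i$ is uniform on $\{1,e^{\mathrm i\delta},e^{2\mathrm i\delta}\}$.
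- The set $T_i$ is a uniform subset of the spare indices.
- For each $k$ independently, draw $N_{k1},\dots,N_{k5}$ uniformly from $\{0,\dots,2^m-1\}$, conditioned so that $2\pi2^{-m}\sum_rN_{kr}$ equals, modulo $2\pi$, a fixed nearest multiple of $2\pi2^{-m}$ to $\theta_i^k$. The set $E_i$ contains $(k,r,j)$ when the $j$-th binary digit of $N_{kr}/2^m$ is one.

Define $\gamma$ by $e^{\mathrm i\gamma_i}=F_i$. On $J_k$, the factor $(k,r,j)$ has argument within $2\lambda+o(1)$ of $2\pi/2^j$. Coding factors with another first index have argument $o(1)$. The spare factors and $c_i$ contribute at most $8\delta$. For every outcome of the draw and all small $h$, we obtain

$$|\gamma_i-\theta_i^k|\le\pi2^{-m}+8\delta+10m\lambda+o(1)<3\varepsilon/4\quad\text{on }J_k. \tag{5}$$

Any four of the five integers $N_{kr}$ are independent and uniform. So the indicator of $T_i\cup E_i$ has unbiased, four-wise independent entries. A nonzero real affine function $Z$ of these entries then satisfies $\mathbb EZ^4\le3(\mathbb EZ^2)^2$. By Cauchy–Schwarz,

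$$\Pr(Z\ne0)\ge(\mathbb EZ^2)^2/\mathbb EZ^4\ge1/3. \tag{6}$$

### A random oscillator blocks any nontrivial motion

Fix $x\in\mathbb R\cup\{\infty\}$. A *motion* is a real-linear map $M:\mathcal H\to\mathbb C$. A unimodular function $F\in\mathcal H$ *allows* $M$ at $x$ if

$$\operatorname{Re}\big(\overline{F(x)}\,MF\big)=0.$$

The *trivial* motions are $MF=\mathrm i\alpha F(x)+\beta F'(x)$ with $\alpha,\beta\in\mathbb R$. They form a two-dimensional space, and every unimodular $F$ allows them.

**Lemma 3.** *Let $M:\mathcal G\to\mathbb C$ be complex-linear. If $Mb_T/b_T(x)\in\mathrm i\mathbb R$ for all eight spare sets $T$, then $Mg=\mathrm i\alpha g(x)+\beta g'(x)$ on $\mathcal G$, with $\alpha,\beta$ real.*

*Proof.* A real Möbius map preserving the upper half-plane moves $x$ to $\infty$. It carries factors to factors, up to unimodular constants that do not affect the hypothesis. The spare zeros lie on no common circle or vertical line. Hence their images $a_s=\xi_s+\mathrm i\zeta_s$ do not all have the same real part.

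Subtract an imaginary multiple of evaluation at $\infty$, so that $M1=0$. Then $Mb_s=\mathrm i\kappa_s$ with $\kappa_s$ real. By (4), the hypothesis for $T=\{r,s\}$ becomes

$$0=\kappa_r\operatorname{Im}b_s(\bar a_r)+\kappa_s\operatorname{Im}b_r(\bar a_s)=\frac{2(\xi_r-\xi_s)(\zeta_r\kappa_s-\zeta_s\kappa_r)}{|a_r-a_s|^2}.$$

The pairs with $\xi_r\ne\xi_s$ connect the three indices, so $\kappa_s/\zeta_s$ does not depend on $s$. In the local coordinate $1/x$, the derivative of $b_s$ at $\infty$ is $-2\mathrm i\zeta_s$. Thus $M$ is a real multiple of the derivative on the basis $1,b_1,b_2,b_3$ of $\mathcal G$. ∎

**Lemma 4.** *If $M$ is nontrivial at $x$, then $F_i$ fails to allow it with probability at least $1/72$.*

*Proof.* Call a coding set $E$ *good* if all 24 functions $c\,b_Tb_E$ allow $M$. It suffices to show that $E_i$ is good with probability at most $2/3$. Suppose otherwise. By (6), the indicators of the good sets lie in no affine hyperplane. By (G), their products span $\mathcal H_c$.

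Write $MF=M_1F+\overline{M_2F}$, with $M_1,M_2$ complex-linear. For good $E$ and $F=b_Tb_E$,

$$\operatorname{Re}\big(M_1F/F(x)\big)+\operatorname{Re}\big(c^2F(x)M_2F\big)=0$$

for three distinct points $c^2$ on the unit circle. These points are not collinear. Therefore $M_2F=0$ and $M_1F/F(x)\in\mathrm i\mathbb R$. Products of elements of $\mathcal G$ and $\mathcal H_c$ span $\mathcal H$, so $M_2=0$.

Apply Lemma 3 to $g\mapsto M(gb_E)/b_E(x)$. Since $b_E'/b_E$ is imaginary, $M$ agrees on $b_E\mathcal G$ with a trivial motion. In particular, $M(gb_E)=0$ whenever $E$ is good and $g\in\mathcal G$ has a double zero at $x$.

These products span all elements of $\mathcal H$ with a double zero at $x$. Indeed, products of polynomials of degrees at most $1$ and at most $D-3$ span the polynomials of degree at most $D-2$. Hence $MF=\alpha_0F(x)+\beta_0F'(x)$ for some complex $\alpha_0,\beta_0$. Restricting to one space $b_E\mathcal G$, with $E$ good, shows that $\alpha_0\in\mathrm i\mathbb R$ and $\beta_0\in\mathbb R$. So $M$ is trivial, which is a contradiction. ∎

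### Rigidity along the whole curve: Lemma 1(a) and (b)

The space of motions has real dimension $d=4(D+1)$. Our hypotheses give $d\ge116$ and $n\ge288d$. Call a family of functions *rigid at $x$* if the only motions allowed by all its members are trivial.

Fix $x$ and reveal $144d$ of the functions $F_i$, one at a time. By Lemma 4, until rigidity is reached, each one lowers the dimension of the allowed space with conditional probability at least $1/72$. By Chernoff's bound, rigidity fails with probability at most

$$\Pr\big(\mathrm{Bin}(144d,1/72)<d\big)\le e^{-d/4}.$$

By (6), the same bound holds for the event that the vectors $(1,\mathbf 1_{T_i\cup E_i})$ fail to span $\mathbb R^{D+1}$. We may therefore fix the first $144d$ functions so that they are rigid at $\infty$ and these vectors span.

In a fixed basis of motions, the linear conditions imposed by these functions have coefficients of the form $f(x)/|q(x)|^2$, with $f$ a real polynomial of degree at most $2D$. Some minor of order $d-2$ is nonzero at $\infty$. So rigidity fails at no more than $2Dd\le d^2$ points.

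The next $144d$ functions are rigid at all these points with probability at least $1-d^2e^{-d/4}>0$. Fix such an outcome, and any outcome for the remaining oscillators. The family $F_1,\dots,F_n$ is now rigid at every $x$.

Define

$$V=\{(\Lambda F_i)_{i=1}^n:\ \Lambda:\mathcal H\to\mathbb R\text{ real-linear}\}.$$

Then $V+\mathrm iV$ consists of the vectors $(MF_i)_i$, where $M$ is a motion. It contains $(F_i(x))_i$, because evaluation is real-linear.

Suppose that $u$ is real and $(u_iF_i(x))_i\in V+\mathrm iV$. Then $MF_i=\mathrm iu_iF_i(x)$ for some motion $M$. Every $F_i$ allows $M$, so $M$ is trivial and $u=\alpha\mathbf 1+\beta\gamma'$. This proves (b).

A real functional that vanishes on all the $F_i$ is an allowed motion. It is therefore complex-linear as well as real-valued, so it is zero. Thus the $F_i$ span $\mathcal H$ over $\mathbb R$.

If $F_i(x)=cF_i(\tilde x)$ for all $i$, the same identity holds on all of $\mathcal H$. Testing it on $1$ and $b_1$ gives $c=1$ and $x=\tilde x$. Similarly, $F_i'(x)=\mathrm i\alpha F_i(x)$ for all $i$ would give $b_1'(x)=0$, which is false. So the projected curve is embedded. Together with (5), this proves (a).

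### Assignment of dwell times: Lemma 1(c)

Let $\psi_s=(\arg b_s)'$, and let $\mathcal W$ be the real span of these smooth functions. By the choice of $\varphi$, it contains the constants. We have $\gamma_i'=\sum_{s\in T_i\cup E_i}\psi_s$, and the vectors $(1,\mathbf 1_{T_i\cup E_i})$ span $\mathbb R^{D+1}$. Hence every $W\in\mathcal W$ equals $\bar\omega^{\mathsf T}\gamma'$ for some $\bar\omega\perp\mathbf 1$.

Let $\nu_0$ put mass $(1-h)p_k$ at $x=k$, and spread mass $h$ uniformly in $\varphi$. As in Ref. [11], minimize

$$\mathcal J(W)=\int W\,d\nu_0-\int\varrho\log W\,d\varphi\qquad\text{over }W\in\mathcal W,\ W\ge0.$$

This functional is lower semicontinuous by Fatou's lemma. It is coercive, because on this cone the first term dominates a norm while the second is bounded below logarithmically. So a minimizer $W$ exists.

Compare $W$ with $W+\epsilon$ and let $\epsilon\downarrow0$. Monotone convergence gives $\int\varrho/W\,d\varphi\le1$. Since $W$ is Lipschitz, it can have no zero. The minimizer is thus interior, and $\nu=\varrho\,d\varphi/W$ satisfies

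$$\int\psi\,d\nu=\int\psi\,d\nu_0\qquad\text{for all }\psi\in\mathcal W. \tag{7}$$

In particular, $\nu$ is a probability measure.

Let $B_k$ be the function $\psi_s$ for $s=(k,1,1)$, scaled to equal one at $x=k$. With $a=a_{k11}=k+\mathrm ih+O(h^2)$ and $a_0=-1+\mathrm i\delta$,

$$B_k(x)=\frac{|k-a|^2}{|x-a|^2}\cdot\frac{|x-a_0|^2}{|k-a_0|^2}=\frac1{1+(x-k)^2/h^2}+o(1),$$

uniformly in $x$. By (7), $\int B_k\,d\nu=p_k+o(1)$.

The sum $\sum_kB_k$ is at most $1+o(1)$ everywhere, and at most $(1+\lambda^2)^{-1}+o(1)$ outside the arcs. Its integral is $1+o(1)$, so the mass of $\nu$ outside the arcs is $o(1)$. Since $B_k=o(1)$ on the other arcs, we get $p_k\le\nu(J_k)+o(1)$. As $\sum_k\nu(J_k)\le1$, this gives $\nu(J_k)=p_k+o(1)$.

These errors are uniform in $p$ and $\varrho$. One small $h$ therefore gives both (c) and (5), which completes the proof of Lemma 1. ∎

### Proof of Lemma 2 for seven oscillators

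**Maximizers.** Gisin [12] reports the value $2+2\sqrt5$ for the planar maximum of (3). We need the equality cases, so we give a proof.

Read the indices $k$ modulo 3. Put $x_k=\operatorname{Re}(u_{k+1}\bar u_{k+2})$ and $y_j=\sum_kH_{jk}x_k\in[-3/2,3]$. The product of each row of $H$ is one, so

$$\Phi\le\sum_j\Big|\sum_kH_{jk}u_k\Big|=\sum_j\sqrt{3+2y_j}.$$

Let $g=x_1x_2x_3$ and $e=x_1^2x_2^2+x_2^2x_3^2+x_3^2x_1^2$. Three planar vectors have zero Gram determinant, so $\sum_kx_k^2=1+2g$. Consequently,

$$\sum_j y_j=0,\quad\sum_j y_j^2=4+8g,\quad\sum_j y_j^3=24g,\quad\sum_j(y_j^2-1)^2=16(g^2+e).$$

Let $\chi$ be the cubic that matches $\sqrt{3+2y}$ and its derivative at $y=\pm1$. Its quadratic coefficient is $(1/\sqrt5-1)/4$, its cubic coefficient is $1/2-1/\sqrt5$, and $\chi(3)=9-12/\sqrt5$.

The fourth derivative of $\sqrt{3+2y}$ is negative and increasing. By the integral form of the interpolation remainder, $(\chi(y)-\sqrt{3+2y})/(y^2-1)^2$ is decreasing. It is therefore at least its value at $y=3$, which is $(6-12/\sqrt5)/64$. Summing over $j$ gives

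$$\Phi\le2+2\sqrt5+\Big(10-\frac{22}{\sqrt5}\Big)g-\Big(\frac32-\frac3{\sqrt5}\Big)(g^2+e).$$

The two coefficients are $0.161\ldots$ and $0.158\ldots$. If $g>0$, then $e^2\ge3g^2\sum_k x_k^2\ge3g^2$, so $\Phi<2+2\sqrt5$. The same strict inequality holds if $g<0$, or if $g=0<e$.

Equality thus requires two of the $x_k$ to vanish, and the third is then $\pm1$. Up to rotation and mirror image, the maximizers are the six configurations $s(k,\sigma)$, $\sigma=\pm1$, given by

$$u_k=\mathrm i,\qquad u_{k+1}=1,\qquad u_{k+2}=\sigma,$$

with $v_j$ the unit vector along $\sum_lH_{jl}u_l$. For $k=3$,

$$(v_0,v_1,v_2,v_3)=\begin{cases}\big(\tfrac{2+\mathrm i}{\sqrt5},\,-\mathrm i,\,-\mathrm i,\,\tfrac{-2+\mathrm i}{\sqrt5}\big),&\sigma=1,\\[3pt]\big(\mathrm i,\,\tfrac{2-\mathrm i}{\sqrt5},\,\tfrac{-2-\mathrm i}{\sqrt5},\,\mathrm i\big),&\sigma=-1.\end{cases}$$

The other cases follow by cyclic permutation. Let $S$ consist of these six configurations, with $\pi_s=1/6$.

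Put $Y_0=\sum_jv_j$, $Y_l=\sum_jH_{jl}v_j$ and $r=2-2/\sqrt5$. At $s(k,\sigma)$,

$$Y_k=\big(\tfrac4{\sqrt5}+r\big)u_k,\qquad Y_l=\tfrac4{\sqrt5}u_l\ \ (l\ne0,k),\qquad Y_0=-\mathrm i\sigma r. \tag{8}$$

**Property (D).** The pattern fixes the mean of $\Phi$, so $\mu$ is supported on the maximizers. Let $\mu_{k\sigma}$ be the masses of the six pairs. The mean of $x_k$ is $\mu_{k+}-\mu_{k-}$. By (8), the mean of $\operatorname{Re}(\bar u_kY_k)$ is $4/\sqrt5+r(\mu_{k+}+\mu_{k-})$. The pattern fixes both means, and hence all six masses.

**Property (I).** The hypothesis says that

$$\sum_jA_{ij}\operatorname{Im}(\bar z_iz_j)=\epsilon_s\omega_i\qquad\text{at each }s\in S\text{ and for all }i, \tag{9}$$

where the sign $\epsilon_s=\pm1$ depends only on $s$.

Consider oscillator $v_0$. Let $\alpha_k$ and $\beta_k$ be its weights to $u_k$ and $v_k$, and put $t_k=\alpha_k+2\beta_k/\sqrt5$. At $s(k,-)$, the left side of (9) is $t_{k+2}-t_{k+1}$. These three numbers sum to zero, while three signs cannot. So $v_0$ has zero frequency and $t_1=t_2=t_3$.

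At $s(k,+)$, the left side is now $-r(\beta_{k+1}+\beta_{k+2})/\sqrt5$. Thus all $\beta_k$ vanish and the $\alpha_k$ are equal.

Changing the signs of two of the $u_k$, and relabeling the $v_j$ accordingly, preserves both the class of networks and the set of maximizers. These symmetries move $v_0$ to any $v_j$. Hence the $v_j$ have zero frequency and no mutual edges, and the weight between $v_j$ and $u_k$ has the form $\tau_jH_{jk}$.

Write $\tau_j=\tau+\sum_kH_{jk}c_k$, and let $a_k$ be the weight between $u_{k+1}$ and $u_{k+2}$. Put $P_k=a_k+4c_k/\sqrt5$ and $Q_k=P_k+rc_k$. The weighted sum of the neighbors of $u_3$ is

$$a_2u_1+a_1u_2+\tau Y_3+c_1Y_2+c_2Y_1+c_3Y_0.$$

By (8), the left side of (9) for $u_3$ has modulus $|P_2+\sigma P_1|$ at $s(3,\sigma)$. It has modulus $|Q_2-\sigma rc_3|$ at $s(1,\sigma)$, and $|Q_1-\sigma rc_3|$ at $s(2,\sigma)$. Let $\omega_k$ be the frequency of $u_k$. Using both values of $\sigma$ and cyclic symmetry, we get, whenever $\{k,l,l'\}=\{1,2,3\}$,

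$$P_lP_{l'}=0,\qquad|\omega_k|=|P_l|+|P_{l'}|=|Q_l|+r|c_k|.$$

Two of the $P_k$ vanish, say $P_1=P_2=0$. Taking $k=3$ gives $Q_1=Q_2=c_3=0$, and hence $c_1=c_2=0$. Taking $k=1$ and $l=2$ gives $P_3=0$. So all $a_k$, $c_k$ and $\omega_k$ vanish, and the field is $\tau\nabla\Phi$.

### Proof of Lemma 2 for larger networks

Fix a phasor representative of each $s\in S$. A *readout* is a function $f(z)=\sum_ia_iz_i$ with real coefficients. For readouts $f$ and $\tilde f$, the quantity $\operatorname{Re}(\bar f\tilde f)$ is a linear function of $R(\theta)$, so the pattern fixes its mean.

Along with (D) and (I), we maintain two further properties.

- *(M) There are marked $s_1,s_2,s_3\in S$ at which a readout can take any three complex values. Some readout $f$ vanishes at these three and at no other point of $S$.*
- *(N) The codimension-two spaces of readouts vanishing at the points $s\in S$ are distinct.*

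For $n=7$, mark the configurations $s(k,+)$. Every readout has the form $\sum_ka_ku_k+\sum_{l=0}^3c_lY_l$. By (8), it vanishes at all three marked points exactly when $a_k=-4c_k/\sqrt5$ and $c_k=c_0$ for all $k$. The kernel is one-dimensional, so evaluation maps $\mathbb R^7$ onto $\mathbb C^3$. The kernel is spanned by $f=\sqrt5v_0-u_1-u_2-u_3$, which is nonzero at each $s(k,-)$. This gives (M). Property (N) holds because $u_{k+1}-\sigma u_{k+2}$ vanishes at $s(k,\sigma)$ only.

**Adding two oscillators.** Call the new phasors $y$ and $w$. For $k=1,2,3$, choose $g_k\in\mathbb C$ with $|g_k|=k$. The equation $ky+w=g_k$ has exactly two unimodular solutions $(y_k^\pm,w_k^\pm)$. With $\Delta_k=y_k^+-y_k^-\ne0$, they satisfy

$$w_k^+-w_k^-=-k\Delta_k,\qquad\operatorname{Re}\big(y_k^\pm\overline{w_k^\pm}\big)=-\frac1{2k}. \tag{10}$$

For each old oscillator $i$, put $d_{ik}=\operatorname{Im}(\overline{z_i(s_k)}\,\Delta_k)$. This is a nonconstant sinusoid in $\arg g_k$. For generic arguments, all $d_{ik}$ are nonzero, and

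$$\frac{e_1}{d_{i1}}-\frac{2e_2}{d_{i2}}+\frac{e_3}{d_{i3}}\ne0\qquad\text{for all }i\text{ and all nonzero }e\in\{0,\pm2\}^3. \tag{11}$$

By (M), choose readouts with $f_1(s_k)=-g_k$ and $f_2(s_k)=-g_k/k$. For a large constant $K$, define

$$\Psi=\operatorname{Re}\big(y\bar w+\bar y(f_1+Kf)+\bar w(f_2+Kf)\big).$$

At $s_k$, this equals $|ky+w-g_k|^2/(2k)$ plus a constant. Its minimizers in $(y,w)$ are then the two solutions above.

At an unmarked $s$, the function $\Psi/K$ converges in $C^2$ to $\operatorname{Re}((\bar y+\bar w)f(s))$ as $K\to\infty$. The limit has a unique, nondegenerate minimizer. So $\Psi$ has a unique minimizer for large $K$.

Form $S'$ by extending each $s$ by its minimizers. Each $s_k$ splits into two points $s_k^\pm$, which share its mass equally.

*Property (D).* Let $\mu$ have the new pattern. By (D) for $S$, its marginal on the old oscillators has the prescribed masses. The pattern fixes the mean of $\Psi$ at the least value compatible with this marginal. So $\mu$ is supported on $S'$ and its mirror image. Now take a readout $L$ that equals $\Delta_k$ at $s_k$ and vanishes at the other two marked points. The values of $\operatorname{Re}(\bar yL)$ at $s_k^\pm$ differ by $|\Delta_k|^2$. Its mean therefore determines how the mass of $s_k$ is split.

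*Property (I).* Subtract the equations (9) for an old oscillator $i$ at $s_k^+$ and $s_k^-$. By (10),

$$A_{iy}-kA_{iw}=e_k\omega_i/d_{ik},\qquad e_k\in\{0,\pm2\}.$$

The left side has zero second difference in $k$. By (11), either $e=0$ or $\omega_i=0$. In both cases $A_{iy}=A_{iw}=0$.

The equation for $y$ now gives $|A_{yw}|\sqrt{1-1/(4k^2)}=|\omega_y|$ for $k=1,2,3$. Hence $A_{yw}=\omega_y=0$, and then $\omega_w=0$. Property (I) for $S$ applies to the remaining network.

*Properties (M) and (N).* Mark the points $s_k^+$. Choose an old readout $L$ with $L(s_k)=y_k^+$ for all $k$. For small $\eta\ne0$, the readout $f+\eta(y-L)$ vanishes on $S'$ exactly at the marked points, which gives (M). The readout $y-L$ vanishes at $s_k^+$ but not at $s_k^-$, so (N) persists as well.

Repeating this step proves Lemma 2 for all odd $n\ge7$, with $|S|=6+3(n-7)/2$.

**Adding one oscillator.** Let $n\ge11$ be odd, so that $|S|>n$. Choose a readout $f$ with no zero on $S$, and extend each $s$ by $y=f(s)/|f(s)|$. Property (D) persists, because the pattern forces equality in $\operatorname{Re}(\bar yf)\le|f|$ almost surely.

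For (I), fix an old oscillator $i$ and a choice of signs $\epsilon$. The $n-1$ functions $\operatorname{Im}(\bar z_iz_j)$, $j\ne i$, together with $\epsilon$, span a proper subspace of $\mathbb R^S$. Choose $c\ne0$ orthogonal to this subspace. Then (9) gives

$$A_{iy}\sum_{s\in S}c_s\,\frac{\operatorname{Im}\big(\overline{z_i(s)}f(s)\big)}{|f(s)|}=0.$$

The sum is a real-analytic function of the coefficients of $f$. Its domain is the complement of finitely many subspaces of codimension two, and is therefore connected.

The sum is not identically zero. To see this, take $s$ with $c_s\ne0$. By (N), some readout vanishes at $s$ and at no other point of $S$. At that readout the term for $s$ has no limit, while all other terms are continuous.

There are finitely many pairs $(i,\epsilon)$, so a generic $f$ makes all these sums nonzero. Then every $A_{iy}$ vanishes, hence $\omega_y=0$, and (I) for $S$ applies. This covers all even $n\ge12$ and completes the proof of Lemma 2. ∎
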